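# THE LIKELIHOOD RATIO TEST FOR MIXTURES WITH A STRUCTURAL SCALE PARAMETER AND LÉVY'S CLASS L

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test (LRT) for the number of populations in a location mixture with a smooth kernel, bounded locations and an unknown common scale. The statistic for one population against any mixture diverges if and only if the kernel is self-decomposable, no single jump of its driving Lévy process leads out of the set of locations, and the set of jump sizes is empty or infinite. In all other cases, and against any finite number of populations, we give the asymptotic distribution. It is governed by an explicit integer $R$. The usual first-order formula holds exactly when $R=1$; otherwise the scale is estimated at the exact rate $n^{-1/(2R)}$. For self-decomposable kernels the null hypothesis may have any number of populations. This settles the test of $q$ against $k$ Gaussian populations with common unknown variance, for all $q<k$.

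**Résumé.** Nous déterminons le comportement asymptotique du test du rapport de vraisemblance dans un mélange de translation d'échelle commune inconnue. Il est régi par l'autodécomposabilité du noyau et par les sauts du processus de Lévy associé.

**Mathematics Subject Classification.** 62F05, 62F12, 62H30, 60E07.

*Keywords and phrases.* Likelihood ratio test, mixture models, structural parameter, self-decomposability, Gaussian quadrature.

## 1. INTRODUCTION

### 1.1. Motivations and aims

Excess dispersion in a sample may come from a latent variable or from a parameter shared by all observations. A test of heterogeneity has to separate the two. Let $X_1,\dots,X_n$ be i.i.d. with density

$$p_\theta(x)=\int p_\gamma(x|z)\,d\eta(z),\qquad \theta=(\gamma,\eta),$$

with respect to a measure $\mu$. The structural parameter $\gamma$ lies in a compact subset $\mathcal H$ of a Euclidean space, and $\eta$ is a probability distribution on $\mathcal Z=[a,b]$. For $k\le\infty$, let $\mathcal G_k$ be the set of those $\eta$ with at most $k$ support points, so that $\mathcal G_\infty$ contains all of them. Put $\Theta_k=\mathcal H\times\mathcal G_k$ and $\ell_n(\theta)=\sum_i\log p_\theta(X_i)$. The LRT statistic for $q$ against $k$ populations is

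$$\Lambda_n(k)=2\Big(\sup_{\Theta_k}\ell_n-\sup_{\Theta_q}\ell_n\Big).$$

Azaïs, Gassiat and Mercadier [1], building on [3,4], treated two problems; see also [13]. The first is $q=1$, $k=\infty$ with $\gamma$ known, which was taken up in [5]. Zhang and Volgushev [20,21] have since shown that, in Gaussian and Poisson mixtures without structural parameter, the statistic is tight exactly when the true mixing distribution has finite support.

The second problem is $k<\infty$ with $\gamma$ unknown. The limit given in [1, (1.8)] is built from first-order scores, and we call it the *first-order formula*. It does not hold for one against two Gaussian populations with unknown variance [2,14]. Kasahara and Shimotsu [9] point out that the general theorems do not cover this model, and they treat $k=q+1$.

We ask which kernels are exceptional in this way, and whether the test against any mixture survives the estimation of $\gamma$. Our main model is

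$$p_\sigma(x|z)=\frac1\sigma f\Big(\frac{x-z}{\sigma}\Big).\tag{1.1}$$

Theorem 2 answers both questions for every $k\le\infty$. It covers every smooth kernel when $q=1$, and every smooth self-decomposable kernel when $q\ge2$. Here smoothness includes the integrability conditions of Section 2.

### 1.2. Intuition

Take $q=1$ and true location $0$. The scores for $\eta$ in [1, (3.3)] are sums of a first derivative in $z$, a non-negative multiple of a second derivative, and an average of increments. This is the form of the generator of a Lévy process. The score for $\sigma$ is of that form only if

$$\omega\tilde f'(\omega)=\psi(\omega)\tilde f(\omega),\tag{1.2}$$

where $\tilde f$ is the characteristic function of $f$ and $\psi$ is a Lévy exponent. The solutions of (1.2) are the self-decomposable laws, also called Lévy's class L.

For such a kernel, replacing $\sigma=1$ by $e^{-\epsilon}$ is exactly compensated by letting the latent variable move for a time $\epsilon$. If $R$ jumps are needed to leave $\mathcal Z$, the compensation is available inside the model up to an error $\epsilon^R$. One then expects $\epsilon^R\asymp n^{-1/2}$.

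At this value of $\epsilon$, the latent variable forms clusters around the points reached by fewer than $R$ jumps. Several moments of each cluster can be moved in both directions, and each supplies a degree of freedom. Their number is infinite if there are infinitely many jump sizes, or if there is no jump by which to leave $\mathcal Z$.

### 1.3. Related questions

The divergence found here occurs with bounded locations and a finitely supported true mixing distribution, unlike those of [7] and [20]. Part of its proof adapts the multiplicative perturbations of [20]. We do not determine its rate.

Moment matrices and quadrature were used for Gaussian mixtures with unknown variance by Lindsay [12] and by Wu and Yang [19]. Bounds on high moments by low ones appear in [19,20]. Rates for an over-fitted common Gaussian variance are studied in [19,22], so for that kernel our contribution is the limit laws rather than the exponent. We have not found the connection with class L in the literature.

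### 1.4. Roadmap

Section 2 gives the likelihood expansion. Section 3 treats a general structural parameter at first order. Section 4 states the classification for model (1.1) and applies it. The longer proofs are in Section 5.

## 2. ASYMPTOTICS FOR THE LRT STATISTIC

The true parameter is $\theta_0=(\gamma_0,\eta_0)$, with $\gamma_0$ interior to $\mathcal H$ and

$$\eta_0=\sum_{i=1}^q\pi_i\delta_{z_i},\qquad \pi_i>0,\qquad a<z_1<\dots<z_q<b.$$

We suppose that $p_0=p_{\theta_0}$ is positive, and set

$$G_x(\gamma,z)=\frac{p_\gamma(x|z)}{p_0(x)},\qquad g_\theta=\frac{p_\theta}{p_0}-1 .$$

The norm of $L^2(p_0\mu)$ is $\|\cdot\|_2$, its isonormal Gaussian process is $W$, and the empirical process is $\mathbb G_n$. The letters $c,C$ denote positive constants. For a cone $\mathcal C$, put

$$M(\mathcal C)=\sup_{g\in\mathcal C}\big(2W(g)-\|g\|_2^2\big)=\sup_{d\in\mathcal C,\ \|d\|_2=1}W(d)_+^2 .$$

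**Assumption 1.** *Each $G_x$ is continuous on $\mathcal H\times\mathcal Z$, and $\log\sup_{\mathcal H\times\mathcal Z}G_x$ is $p_0\mu$-integrable.*

**Assumption 2.** *There are a compact interval $I\supset\mathcal Z$ and a closed cube $\mathcal V$ centred at $\gamma_0$ such that $G_x\in C^\infty(\mathcal V\times I)$ and $\mathbb E\|G_{X_1}\|^2_{C^N}<\infty$ for every $N$.*

Both are in force throughout. Let $\mathcal B_N$ be the class of functions $x\mapsto\Phi(G_x)$, where $\Phi$ ranges over the unit ball of the dual of $C^N(\mathcal V\times I)$. It has a square integrable envelope, and it is compact in $L^2(p_0\mu)$ by weak-* compactness and dominated convergence. It is also Donsker. Indeed, $G_{X_1}$ is a square integrable random element of a Hilbertian Sobolev space embedded in $C^N$, where the central limit theorem holds.

A *score* of $\Theta_k$ is an $L^2$ limit of $g_{\theta_t}/t$ as $t\downarrow0$, with $\theta_t\in\Theta_k$ and $\theta_t\to\theta_0$. The scores form a closed cone $\mathcal C_k$.

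**Assumption 3.**

(i) *In $\Theta_k$, $p_\theta=p_0$ a.e. only for $\theta=\theta_0$.*

(ii) *For some $N$, every sequence in $\Theta_k\setminus\{\theta_0\}$ tending to $\theta_0$ has a subsequence along which $d_\theta=g_\theta/\|g_\theta\|_2$ stays in a multiple of $\mathcal B_N$ and converges to an element of $\mathcal C_k$.*

Let $\hat\theta=(\hat\gamma,\hat\eta)$ maximize $\ell_n$ on $\Theta_k$. The following is a version of the expansions in [1,4,13]; for its last assertion, compare [11].

**Proposition 1.** *Under Assumption 3,*

$$2\big(\ell_n(\hat\theta)-\ell_n(\theta_0)\big)=\sup_{g\in\mathcal C_k}\big(2\mathbb G_ng-\|g\|_2^2\big)+o_{\mathbb P}(1).$$

*Moreover $\sqrt n\,g_{\hat\theta}$ converges in distribution in $L^2(p_0\mu)$ to the a.s. unique maximizer $\hat g$ in $M(\mathcal C_k)$.*

*Proof.* The set $\Theta_k$ is compact, so $\hat\theta$ is consistent by Wald's theorem [17, Th. 5.14]. By (ii), the $d_\theta$ lie in a fixed multiple of $\mathcal B_N$ near $\theta_0$, and their distance to $\mathcal C_k$ tends to $0$ as $\theta\to\theta_0$. The unit vectors of $\mathcal C_k$ lie in the same multiple. The functions $d_\theta^2$ and $(d_\theta)_-^2$ form Glivenko–Cantelli classes [18, Lemma 2.10.14]. Since the $d_\theta$ are centred unit vectors in a compact set, $\|(d_\theta)_-\|_2\ge c$.

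As in [4], the inequality $\log(1+u)\le u-u_-^2/2$ gives

$$\sqrt n\,\|g_{\hat\theta}\|_2\le\frac{2\,\mathbb G_nd_{\hat\theta}}{n^{-1}\sum_i(d_{\hat\theta})_-^2(X_i)}=O_{\mathbb P}(1).$$

The maximum of the envelope over the sample is $o_{\mathbb P}(\sqrt n)$. Hence, uniformly for $\theta$ near $\theta_0$ with $\sqrt n\|g_\theta\|_2$ bounded,

$$2\big(\ell_n(\theta)-\ell_n(\theta_0)\big)=2\,\mathbb G_n(\sqrt n\,g_\theta)-n\|g_\theta\|_2^2+o_{\mathbb P}(1).$$

Now $\sqrt n\,g_{\hat\theta}$ is within $o_{\mathbb P}(1)$ of some $g_n\in\mathcal C_k$. Asymptotic equicontinuity gives the upper bound. The lower bound follows by using $\theta_{1/\sqrt n}$ for each score in a finite net of a large ball of $\mathcal C_k$.

Thus $g_n$ is a tight sequence of near maximizers. A continuous Gaussian process on a $\sigma$-compact metric space, with non-degenerate increments, has a.s. at most one maximizer [10, Lemma 2.6]. The argmax theorem [18, Th. 3.2.2] concludes the proof. □

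## 3. A GENERAL STRUCTURAL PARAMETER

### 3.1. General result

The letter $T$ denotes a compactly supported Schwartz distribution in the variable $z$, and $(QT)(\varphi)=T(Q\varphi)$. Such a distribution is determined by its values on polynomials. For a polynomial $h$, let $|h|$ be the Euclidean norm of its coefficients.

Suppose that $\pm Q$ is monic of degree $m$, with all its zeros in $I$. Newton's interpolation formula, with the integral form of divided differences, gives for $\varphi\in C^\infty(I)$

$$\varphi=h+Q\varphi_1,\qquad \deg h<m,\qquad |h|+\|\varphi_1\|_{C^j}\le C\|\varphi\|_{C^{m+j}},\tag{3.1}$$

where $C$ depends only on $m,j,I$. Consequently

$$T(\varphi)=T(h)+(QT)(\varphi_1).\tag{3.2}$$

One may thus vary $QT$ while keeping $T$ fixed on polynomials of degree less than $m$.

Let $Q_1(z)=\prod_i(z-z_i)^2$. Define $\mathcal K(k)$ as the set of $T$ such that $T(1)=0$ and $Q_1T$ is a non-negative measure on $\mathcal Z$ with at most $k-q$ support points. Put

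$$s(T)(x)=T\big(G_x(\gamma_0,\cdot)\big),\qquad s(U,T)(x)=\big\langle U,\eta_0(\partial_\gamma G_x(\gamma_0,\cdot))\big\rangle+s(T)(x).$$

The next lemma counts the support points that survive in a limit.

**Lemma 1.** *Let $\eta_n\in\mathcal G_k$, let $P_n$ be polynomials, and let $t_n,c_n>0$ with $t_n/c_n\to0$. Suppose that*

- *$\eta_n(h^2)\ge c_n|h|^2$ whenever $\deg h<m$;*
- *$\eta_n(P_nh)=O(t_n)$ for every polynomial $h$;*
- *$P_n^2\eta_n/t_n$ converges weakly to a finite measure $\rho$.*

*Then $\rho$ has at most $k-m$ support points.*

*Proof.* Take $m$ polynomials of degree less than $m$ that are orthonormal for $\eta_n$. Their coefficients are $O(c_n^{-1/2})$. Adjoin $P_nh_1/\sqrt{t_n},\dots,P_nh_j/\sqrt{t_n}$, where $h_1,\dots,h_j$ are polynomials orthonormal for $\rho$. The cross products are $O(\sqrt{t_n/c_n})$, so the Gram matrix in $L^2(\eta_n)$ tends to the identity. Hence $m+j\le k$. □

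Set $\Delta_1(\theta)=|\gamma-\gamma_0|+\max_{l\le2q}|(\eta-\eta_0)(z^l)|$. This vanishes only at $\theta_0$.

**Proposition 2.**

(a) *For $T\in\mathcal K(k)$, $s(U,T)$ is the score of a path in $\Theta_k$ with $\gamma_t=\gamma_0+tU$.*

(b) *Near $\theta_0$, $g_\theta\in C\Delta_1(\theta)\mathcal B_{2q}$. Every sequence in $\Theta_k\setminus\{\theta_0\}$ tending to $\theta_0$ has a subsequence along which*

$$(\gamma-\gamma_0)/\Delta_1(\theta)\to U,\qquad g_\theta/\Delta_1(\theta)\to s(U,T),$$

*with $T\in\mathcal K(k)$ and $(U,T)\ne0$.*

*Proof.* (a) By (3.2), dominated convergence and a diagonal argument, we may suppose that $\rho=Q_1T$ has finite support avoiding the $z_i$. Then $T-\rho/Q_1$ has the form $\varphi\mapsto\sum_i(\alpha_i\varphi(z_i)+\alpha_i'\varphi'(z_i))$. Take

$$\eta_t=t\rho/Q_1+\sum_i(\pi_i+t\alpha_i)\,\delta_{z_i+t\alpha_i'/\pi_i}.\tag{3.3}$$

(b) Since $Q_1\eta_0=0$, we have $|(\eta-\eta_0)(Q_1\varphi_1)|\le\|\varphi_1\|_\infty\,(\eta-\eta_0)(Q_1)$. By (3.1), the norm of $\eta-\eta_0$ in the dual of $C^{2q}$ is at most $C\Delta_1(\theta)$. The inclusion now follows from

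$$g_\theta(x)=(\eta-\eta_0)\big(G_x(\gamma,\cdot)\big)+\eta_0\big(G_x(\gamma,\cdot)-G_x(\gamma_0,\cdot)\big).$$

Extract a weak-* limit $(U,T)$ of $(\gamma-\gamma_0,\eta-\eta_0)/\Delta_1(\theta)$. It is non-zero by the definition of $\Delta_1$, and $g_\theta/\Delta_1(\theta)\to s(U,T)$ by dominated convergence. Lemma 1, with $m=q$, $P_n=\prod_i(z-z_i)$ and $c_n$ constant, gives $T\in\mathcal K(k)$. □

The paths (3.3) produce the scores of [1, (4.2)]. The first-order formula is therefore

$$\Lambda^{(1)}(k)=M\big(\{s(U,T):T\in\mathcal K(k)\}\big)-M\big(\{s(U,T):T\in\mathcal K(q)\}\big),$$

where $U$ is unrestricted. We call the model *regular at order $k$* if Assumption 3(i) holds and $s(U,T)\ne0$ for every non-zero $(U,T)$ with $T\in\mathcal K(k)$.

**Theorem 1.**

(i) *If the model is regular at order $k\le\infty$, then Assumption 3 holds, $\Lambda_n(k)$ converges in distribution to $\Lambda^{(1)}(k)$, and $\hat\gamma-\gamma_0=O_{\mathbb P}(n^{-1/2})$.*

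(ii) *Suppose that the model is regular at order $q$ and that $\eta\mapsto p_{(\gamma_0,\eta)}$ is injective on $\mathcal G_\infty$. If $s(U,T)=0$ for some $U$ and some $T\in\mathcal K(\infty)$ with infinite support, then $\Lambda_n(\infty)\to\infty$ in probability.*

*Proof.* (i) Proposition 2 identifies $\mathcal C_k$, gives Assumption 3, and shows that $\Delta_1(\theta)\le C\|g_\theta\|_2$ near $\theta_0$. Apply Proposition 1 at orders $k$ and $q$.

(ii) Let $\rho=Q_1T$. Consider the signed measures $T_\varphi=\varphi\rho/Q_1$ of total mass zero, with $\varphi$ bounded and vanishing near the $z_i$. For $C\ge\|\varphi\|_\infty$ we have $CT+T_\varphi\in\mathcal K(\infty)$. Hence $s(T_\varphi)=s(CU,CT+T_\varphi)$ is a score. By injectivity, these scores form a linear space of infinite dimension.

A path with score $g$ is differentiable in quadratic mean, so that [17, Lemma 25.14]

$$2\big(\ell_n(\theta_{1/\sqrt n})-\ell_n(\theta_0)\big)=2\mathbb G_ng-\|g\|_2^2+o_{\mathbb P}(1).$$

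Using finite nets, we see that $2(\sup_{\Theta_\infty}\ell_n-\ell_n(\theta_0))$ asymptotically dominates $\chi^2_j$ for every $j$. The corresponding quantity for $\Theta_q$ is $O_{\mathbb P}(1)$. □

### 3.2. Application to the negative binomial family

Let

$$p_\gamma(x|z)=\frac{\Gamma(\gamma+x)}{\Gamma(\gamma)\,x!}\frac{z^x}{(1+z)^{x+\gamma}},\qquad x\in\mathbb N,\quad\gamma>0.$$

Assumptions 1 and 2 hold with $I=\mathcal Z$ if $a\ge0$ and $(b/(1+b))^2<z_q/(1+z_q)$. The $j$-th factorial moment of $p_\theta$ is $\gamma(\gamma+1)\cdots(\gamma+j-1)\eta(z^j)$. Differentiating it shows that $s(U,T)=0$ exactly when

$$T(\varphi)=U\sum_i\pi_i\int_0^1\big(\varphi(uz_i)-\varphi(z_i)\big)\frac{u^{\gamma_0-1}}{1-u}\,du .$$

For $U\ne0$ this distribution has support $[0,z_q]$.

The same moments show that $p_\theta=p_0$ with $\gamma>\gamma_0$ forces $\eta$ to be the multiplicative convolution of $\eta_0$ with a beta law. Its support is again $[0,z_q]$. The case $\gamma<\gamma_0$ is impossible, since $\eta_0$ has an atom outside $0$.

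Thus the first-order formula holds for every finite $k$. Against any mixture, it holds if $a>0$, while the statistic diverges if $a=0$.

## 4. LOCATION MIXTURES WITH A STRUCTURAL SCALE PARAMETER

We turn to (1.1), with $\mathcal H\subset(0,\infty)$ and the true scale absorbed in $f$, so that $\sigma_0=1$. We call $f$ *admissible* if it is positive, Assumption 1 holds, and Assumption 2 holds for every compact interval $I\supset\mathcal Z$. All derivatives of $f$ are then integrable, hence bounded.

### 4.1. Sets of scores

A random variable $X$ is *self-decomposable* if, for every $\epsilon>0$, it has the law of $e^{-\epsilon}X+Y_\epsilon$ for some $Y_\epsilon$ independent of $X$. By [8], or [15, Th. 17.5], this holds if and only if $X$ has the law of $\int_0^\infty e^{-u}dL_u$ for a Lévy process $L$ with $\mathbb E\log(1+|L_1|)<\infty$. One may then take $Y_\epsilon=\int_0^\epsilon e^{-u}dL_u$. The characteristic function of $X$ has no zero, and (1.2) determines the exponent $\psi$ of $L$.

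For self-decomposable $f$, let $v$ be the Gaussian variance of $L$, let $\nu$ be its Lévy measure, and let $J=\operatorname{supp}\nu$. Define

$$S_0=\{z_1,\dots,z_q\},\qquad S_{j+1}=S_j\cup(S_j+J),\qquad k_r=|S_0|+\dots+|S_{r-1}|,$$

$$R=\sup\{r\ge1:\ S_{r-1}\subset\mathcal Z\ \text{ and }\ k_r\le k\}.\tag{4.1}$$

Cardinalities take values in $\mathbb N\cup\{\infty\}$, and $k_\infty=\infty$. The second condition in (4.1) is void when $k=\infty$.

Let $A$ be the generator of $L$ and put $\mathcal L(\varphi)=\eta_0(A\varphi)$. This tempered distribution has Fourier transform $\psi\tilde\eta_0$ and equals $\eta_0*\nu$ outside $S_0$.

If $J$ is finite, then $v>0$. Otherwise (1.2) would give $|\tilde f(\omega)|\ge c\,\omega^{-2\nu(\mathbb R)}$ for $\omega\ge1$, contrary to the integrability of all derivatives of $f$.

**Proposition 3.** *Let $f$ be admissible. Then Assumption 3(i) holds and $T\mapsto s(T)$ is injective.*

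(a) *If $q=1$ and $f$ is not self-decomposable, the model is regular at every order.*

(b) *If $f$ is self-decomposable, the model is regular at order $k$ if and only if $R=1$. If moreover $S_1\subset\mathcal Z$, then $s(U,T)=s(T+U\mathcal L)$, and $Q_1\mathcal L$ is a non-negative measure on $\mathcal Z$ with $|S_1|$ support points.*

*Proof.* Write $\tilde T(\omega)=T(e^{i\omega\cdot})$. By Assumption 2, $\tilde f$ is differentiable outside $0$, and $p_0\,s(U,T)$ has Fourier transform

$$U\omega\tilde f'(\omega)\tilde\eta_0(\omega)+\tilde T(\omega)\tilde f(\omega).\tag{4.2}$$

Since $\tilde T$ is entire and $\tilde f\ne0$ near $0$, the map $s$ is injective.

Suppose that $p_\theta=p_0$ with $\sigma<1$. The mixing distributions have bounded support, so for $X$ with density $f$,

$$\mathbb P(|X|>x+C)\le\mathbb P\big(|X|>(x-C)/\sigma\big).$$

This is false for large $x$, because $f>0$. The case $\sigma>1$ is symmetric, and $\sigma=1$ is covered by injectivity.

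(a) Translate so that $z_1=0$. For $T\in\mathcal K(\infty)$ and $\rho=z^2T$,

$$\tilde T(\omega)=i\omega T(z)+\int\frac{e^{i\omega z}-1-i\omega z}{z^2}\,d\rho(z)$$

is a Lévy exponent with bounded jumps. If (4.2) vanishes with $U\ne0$, then $\tilde f(\omega)=\exp(-U^{-1}\int_0^\omega\tilde T(u)\,du/u)$. For $U>0$ this gives $|\tilde f|\ge1$, which is impossible. For $U<0$ it makes $f$ self-decomposable.

(b) By (1.2), expression (4.2) equals $(U\psi\tilde\eta_0+\tilde T)\tilde f$. It vanishes exactly when $T=-U\mathcal L$. If $S_1\not\subset\mathcal Z$, this forces $U=0$ for $T\in\mathcal K(k)$. Otherwise

$$Q_1\mathcal L=\frac v2\sum_i\pi_iQ_1''(z_i)\delta_{z_i}+Q_1\cdot(\eta_0*\nu)$$

has $|S_1|$ support points. So, for $U\ne0$, we have $-U\mathcal L\in\mathcal K(k)$ exactly when $U<0$ and $k_2=q+|S_1|\le k$. □

Theorem 1 does not cover the case $R\ge2$, $k_R<\infty$, in which $R$ and $J$ are finite. We now describe its scores. Write $L_u$ as the sum of a drift $\beta u$, a Brownian motion and a compound Poisson process.

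Let $j(y)$ be the least $j$ such that $y\in S_j$. For $1\le r\le R$ and $y\in S_r$, put

$$w_y=\frac{(\eta_0*\nu^{*j(y)})\{y\}}{j(y)!}>0,\qquad m_y=r-j(y),\qquad E_r=S_{r-1}\cap\{a,b\}.$$

Note that $\sum_ym_y=k_r$. From an endpoint of $\mathcal Z$ that has been reached, one more jump leads outside. Hence $E_r\ne\emptyset$ implies $S_r\not\subset\mathcal Z$, $r=R$, and $m_y=1$ on $E_r$.

Let $e_r$ be the product of $z-a$, if $a\in E_r$, and of $b-z$, if $b\in E_r$; an empty product is $1$. Define

$$Q_r(z)=e_r(z)\prod_{y\in S_{r-1}\setminus E_r}(z-y)^{2m_y},$$

$$D_r(\varphi)=\sum_{y\in S_r\setminus E_r}w_y\frac{v^{m_y}m_y!}{(2m_y)!}\,Q_r^{(2m_y)}(y)\,\varphi(y)+\sum_{y\in E_r}w_y\Big[\kappa_y(Q_r\varphi)'(y)+\frac v2(Q_r\varphi)''(y)\Big],$$

where $\kappa_a=\beta-(a-z_1)/2$ and $\kappa_b=\beta-(b-z_q)/2$. When $E_r$ is empty, $D_r$ is simply a positive measure with support $S_r$. Also $D_1=Q_1\mathcal L$.

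Let $\mathcal K_r(k)$ be the set of $T$ such that

$$T(1)=0,\qquad Q_rT=\rho-\lambda D_r,\tag{4.3}$$

where $\lambda\ge0$ and $\rho$ is a non-negative measure on $\mathcal Z$ with at most $k-k_r$ support points outside $E_r$. For $r=1$ we allow $\lambda\in\mathbb R$, so that $s(\mathcal K_1(k))$ is the first-order cone.

Finally, let $\lambda^*(s(T))$ be the infimum of the $\lambda\ge0$ for which $Q_RT+\lambda D_R$ is a non-negative measure carried by $\mathcal Z$.

**Proposition 4.** *Let $f$ be admissible and self-decomposable, with $R\ge2$ and $k_R<\infty$. Then Assumption 3 holds and*

$$\mathcal C_k=\bigcup_{r=1}^Rs(\mathcal K_r(k)).$$

*If $\theta_n\to\theta_0$ in $\Theta_k$, $t_n\downarrow0$ and $g_{\theta_n}/t_n\to g$, then*

$$(1-\sigma_n)\,t_n^{-1/R}\to\lambda^*(g)^{1/R}.\tag{4.4}$$

*On $\mathcal C_k$, the function $\lambda^*$ is finite, continuous and not identically zero. It vanishes on $s(\mathcal K_1(k))$.*

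The proof is in Section 5.

### 4.2. Asymptotic distribution of the LRT statistic

**Theorem 2.** *Let $f$ be admissible and $q<k\le\infty$. Suppose that $q=1$ or that $f$ is self-decomposable. Exactly one of the following holds.*

(i) *Either $f$ is not self-decomposable, or $R=1$. Then $\Lambda_n(k)$ converges in distribution to $\Lambda^{(1)}(k)$, and $\hat\sigma-1=O_{\mathbb P}(n^{-1/2})$.*

(ii) *$R\ge2$ and $k_R<\infty$. Then, in distribution,*

$$\Lambda_n(k)\to\Lambda=\max_{1\le r\le R}M\big(s(\mathcal K_r(k))\big)-M(\mathcal C_q),\qquad n^{1/(2R)}(1-\hat\sigma)\to\lambda^*(\hat g)^{1/R}.$$

*The variable $\Lambda$ is finite and at least $\Lambda^{(1)}(k)$. With positive probability, $\lambda^*(\hat g)>0$ and $\Lambda>\Lambda^{(1)}(k)$.*

(iii) *$k_R=\infty$; equivalently, $k=\infty$, $S_1\subset\mathcal Z$, and $J$ is empty or infinite. Then $\Lambda_n(k)\to\infty$ in probability.*

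*Proof.* By Proposition 3 the model is regular at order $q$, so $\mathcal C_q$ is a linear space of dimension $2q$. Case (i) follows from Proposition 3 and Theorem 1(i).

In case (ii), the first limit follows from Propositions 1 and 4. For the second, apply (4.4) to an almost sure representation of the convergence of $(\hat\theta,\sqrt n\,g_{\hat\theta})$.

Choose $g_1\in\mathcal C_k$ with $\lambda^*(g_1)>0$. By the Cameron–Martin theorem, adding $B\langle\cdot,g_1\rangle$ to $W$ gives an equivalent law. After this shift, $\hat g/B$ maximizes

$$2W(g)/B-\|g-g_1\|_2^2$$

on $\mathcal C_k$. Since $W$ is bounded on the unit vectors of $\mathcal C_k$, this maximizer tends to $g_1$ as $B\to\infty$. Continuity and homogeneity of $\lambda^*$ give $\mathbb P(\lambda^*(\hat g)>0)>0$. On this event the unique maximizer lies outside the closure of $s(\mathcal K_1(k))$, so $\Lambda>\Lambda^{(1)}(k)$.

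Still in case (ii), the cone $s(\mathcal K_R(k))$ contains the linear space

$$\mathcal E=\{s(T):T(1)=0,\ Q_RT=0\},$$

of dimension $\deg Q_R-1$. As $Q_R/Q_1$ vanishes on $S_1$, we have $Q_R\mathcal L=0$, whence $\mathcal C_q\subset\mathcal E$. Therefore

$$\Lambda\ge M(\mathcal E)-M(\mathcal C_q)\sim\chi^2_{\deg Q_R-1-2q}.\tag{4.5}$$

In case (iii) with $J$ infinite, apply Theorem 1(ii) to $(U,T)=(-1,\mathcal L)$. If $J$ is empty, then $\Lambda_n(\infty)\ge\Lambda_n(rq)$ for every $r\ge2$. By (4.5), the limit of the latter dominates $\chi^2_{2q(r-1)-1}$. Let $r\to\infty$. □

**Remark 1.** For $k=\infty$, the cones in case (ii) are all contained in the last one. Indeed, for $r<R$, the polynomial $Q_R/Q_r$ is non-negative on $\mathcal Z$ and vanishes on $S_r$. Thus $\mathcal C_\infty$ is convex and invariant under translation by $\mathcal E$. The limit $\Lambda$ is the sum of the chi-square variable in (4.5) and an independent non-negative variable.

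**Remark 2.** Let $q=1$. Among admissible kernels, the Gaussian ones are characterized by two simultaneous failures: the first-order formula is wrong for some finite $k$, and the statistic against any mixture diverges. The first requires $J$ to be finite, and the second then requires it to be empty.

### 4.3. Application to the logistic and Student families

Both kernels are admissible. For the Student kernel, all derivatives of $G_x$ are bounded uniformly in $x$. For the logistic kernel, they are bounded by a polynomial times $e^{|x|/4}$ when $\mathcal V$ is small.

Both are self-decomposable [6,16]. Their sets $J$ are unbounded, since bounded jumps would give finite exponential moments of all orders. Hence $R=1$. For every $q$ and every $k\le\infty$, the first-order formula holds and $\hat\sigma$ is $\sqrt n$-consistent.

For $q=1$, the same conclusion holds for any admissible kernel that lacks some exponential moment.

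### 4.4. Application to the Gaussian family

For the standard Gaussian kernel, $v=2$ and $J=\emptyset$. For finite $k$ we get

$$R=\lfloor k/q\rfloor,\qquad Q_r=Q_1^r,\qquad D_r=2^rr!\sum_i\pi_i\prod_{l\ne i}(z_i-z_l)^{2r}\,\delta_{z_i}.$$

*The first-order formula is therefore correct if and only if $k<2q$.* In particular it is never correct for a test of homogeneity, and the limit in [1, Section 4.3.1] has to be replaced.

Take $q=1$ and $z_1=0$. Then $s(T)=\sum_lT(z^l)H_l/l!$, where the $H_l$ are the monic Hermite polynomials. With independent standard Gaussian variables $W_l$,

$$\Lambda=\max_{1\le r\le k}\Bigg\{\sum_{l=3}^{2r-1}W_l^2+\sup_{\rho,\lambda}\sum_{l\ge\max(2r,3)}\Big(\frac{2c_lW_l}{\sqrt{l!}}-\frac{c_l^2}{l!}\Big)\Bigg\}.$$

Here $c_l=\rho(z^{l-2r})-\lambda1_{l=2r}$, $\lambda\ge0$, and $\rho$ is a non-negative measure on $\mathcal Z$ with at most $k-r$ support points. The term $r=1$ is the first-order formula. The term $r=k$ equals $W_3^2+\dots+W_{2k-1}^2+(W_{2k})_-^2$.

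For $k=2$, a maximum of two terms was found in [2], with a $\chi^2_2$ variable as second term. We obtain the one-sided form $W_3^2+(W_4)_-^2$. This agrees with the limit found in [14] for weights bounded away from zero.

### 4.5. Application to shot noise kernels

**Proposition 5.** *If $v>0$ and $\nu$ is finite with compact support, the corresponding self-decomposable density is admissible.*

These densities describe exponentially damped shot noise with an added Gaussian error. Take $q=1$, $k=\infty$ and a single jump size $\xi$, with $0<\xi<b-z_1$. Then

$$R=1+\lfloor(b-z_1)/\xi\rfloor .$$

One fixed kernel thus produces all the rates $n^{-1/4},n^{-1/6},n^{-1/8},\dots$ as $b$ increases. When $(b-z_1)/\xi$ is not an integer, the chi-square component (4.5) has $R^2+R-3$ degrees of freedom.

Now spread the jump size uniformly over a sufficiently short interval around $\xi$. Every test against finitely many populations then obeys the first-order formula, while the statistic against any mixture diverges.

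## 5. PROOFS

Until the proof of Proposition 5, we work under the hypotheses of Proposition 4, with $I\supset\mathcal Z\cup S_R$. Let $Z_0$ have law $\eta_0$ and be independent of $L$. For $\epsilon>0$, let $\zeta_\epsilon$ be the law of $Z_0+Y_\epsilon$. Self-decomposability gives

$$\zeta_\epsilon\big(G_x(e^{-\epsilon},\cdot)\big)=1\quad\text{for all }x.\tag{5.1}$$

Condition on $Z_0$ and on the times $u_l\le\epsilon$ and sizes $\xi_l$ of the jumps. Then $Z_0+Y_\epsilon$ is Gaussian with variance $\tau=v(1-e^{-2\epsilon})/2\sim v\epsilon$ and mean $y+\beta_\epsilon$, where

$$y=Z_0+\sum_l\xi_l,\qquad \beta_\epsilon=\beta(1-e^{-\epsilon})-\sum_l\xi_l(1-e^{-u_l}).$$

Fix $r\le R$ and write

$$\zeta_\epsilon=\sum_{y\in S_{r-1}}\zeta_{\epsilon,y}+\zeta_\epsilon^*.$$

Here $\zeta_{\epsilon,y}$ comes from the paths with fewer than $r$ jumps and the given value of $y$. On these paths $|\beta_\epsilon|\le C\epsilon$. The remainder comes from the paths with at least $r$ jumps.

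Let $\mathcal N$ be standard Gaussian. The Poisson probabilities give, as $\epsilon\to0$, for every $l$ and every polynomial $h$,

$$\epsilon^{-j(y)}\zeta_{\epsilon,y}\Big(\Big(\frac{z-y}{\sqrt\tau}\Big)^l\Big)\to w_y\,\mathbb E\,\mathcal N^l,\qquad \epsilon^{-r}\zeta^*_\epsilon(h)\to\frac{(\eta_0*\nu^{*r})(h)}{r!}.\tag{5.2}$$

If $b\in E_r$, the paths in $\zeta_{\epsilon,b}$ start from $z_q$ and make $r-1$ jumps of maximal size. Their jump times are uniform on $[0,\epsilon]$. The same applies to $a$ and $z_1$, with jumps of minimal size. Hence

$$\epsilon^{-r}\zeta_{\epsilon,y}(z-y)\to w_y\kappa_y,\qquad y\in E_r.\tag{5.3}$$

Put $H^\tau_m(z)=\tau^{m/2}H_m(z/\sqrt\tau)$ and

$$P_{r,\epsilon}=\prod_{y\in S_{r-1}}H^\tau_{m_y}(z-y),\qquad Q_{r,\epsilon}=e_r\prod_{y\in S_{r-1}\setminus E_r}H^\tau_{m_y}(z-y)^2.$$

Then $P_{r,\epsilon}^2=e_rQ_{r,\epsilon}$, and $Q_{r,\epsilon}\to Q_r$ coefficientwise. For small $\epsilon$, the polynomial $Q_{r,\epsilon}$ has all its zeros in $\mathcal Z$ and is non-negative there.

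**Lemma 2.** *As $\epsilon\to0$:*

(a) *$\epsilon^{-r}\zeta_\epsilon(Q_{r,\epsilon}h)\to D_r(h)$ for every polynomial $h$;*

(b) *$\zeta_\epsilon(P_{r,\epsilon}h)=O(\epsilon^r)$ for every polynomial $h$;*

(c) *$\zeta_\epsilon(h^2)\ge c\,\epsilon^{r-1}|h|^2$, uniformly for $\deg h<k_r$.*

*Proof.* (a) For $y\in S_{r-1}\setminus E_r$, use (5.2), $j(y)+m_y=r$ and $\mathbb EH_m(\mathcal N)^2=m!$. For $y\in E_r$, expand $Q_{r,\epsilon}h$ at its zero $y$ and use (5.2) and (5.3). The measure $\zeta_\epsilon^*$ gives the terms $y\in S_r\setminus S_{r-1}$, since $Q_r$ vanishes on $S_{r-1}$.

(b) The binomial identity for Hermite polynomials and Gaussian integration by parts give, conditionally on $\beta_\epsilon$,

$$\mathbb E\big[H_m^\tau(\beta_\epsilon+\sqrt\tau\mathcal N)\,\varphi(\sqrt\tau\mathcal N)\big]=\sum_{l=0}^m\binom ml\beta_\epsilon^{m-l}\tau^l\,\mathbb E\varphi^{(l)}(\sqrt\tau\mathcal N).$$

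This is $O(\epsilon^m)$ when $|\beta_\epsilon|\le C\epsilon$ and $\varphi$ is a polynomial of bounded degree and coefficients. So $\zeta_{\epsilon,y}$ contributes $O(\epsilon^{j(y)+m_y})=O(\epsilon^r)$. So does $\zeta_\epsilon^*$.

(c) The moment matrices of $\mathcal N$ are positive definite. By (5.2),

$$\zeta_{\epsilon,y}(h^2)\ge c\,\epsilon^{j(y)}\sum_l\tau^lh^{(l)}(y)^2\ge c\,\epsilon^{r-1}\sum_{l<m_y}h^{(l)}(y)^2.$$

Sum over $y$. The $k_r$ numbers $h^{(l)}(y)$, $l<m_y$, determine $h$ by Hermite interpolation. □

For $\theta=(e^{-\epsilon},\eta)$ with $\epsilon>0$, define

$$\Delta_R(\theta)=\epsilon^R+\max_{l\le2k_R}|(\eta-\zeta_\epsilon)(z^l)|.$$

**Lemma 3.** *There is $N$ such that $g_\theta\in C\Delta_R(\theta)\mathcal B_N$ for small $\epsilon$. If $t_n\to0$ and $\Delta_R(\theta_n)=O(t_n)$, there are a subsequence and a distribution $T$ carried by $I$ such that*

$$(\eta_n-\zeta_{\epsilon_n})(h)/t_n\to T(h)\ \text{ for every polynomial }h,\qquad g_{\theta_n}/t_n\to s(T).\tag{5.4}$$

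*Proof.* By time reversal, $Y_\epsilon$ has the law at time $\epsilon$ of the Ornstein–Uhlenbeck process driven by $L$ and started at $0$. Its generator is $A_0\varphi(u)=A\varphi(u)-u\varphi'(u)$. Iterating Dynkin's formula gives

$$\zeta_\epsilon(\varphi)=\zeta^R_\epsilon(\varphi)+O(\epsilon^{R+1}),\qquad \zeta_\epsilon^R(\varphi)=\sum_i\pi_i\sum_{l=0}^R\frac{\epsilon^l}{l!}A_0^l[\varphi(z_i+\cdot)](0).\tag{5.5}$$

This is uniform over functions whose derivatives of order at most $2R+2$ obey a common polynomial bound. The distribution $\zeta_\epsilon^R$ is polynomial in $\epsilon$, has order at most $2R$, and is carried by $S_R$. Write

$$g_\theta(x)=(\eta-\zeta_\epsilon^R)\big(G_x(e^{-\epsilon},\cdot)\big)+\big\{\zeta_\epsilon^R\big(G_x(e^{-\epsilon},\cdot)\big)-1\big\}.$$

For each $x$, the term in braces is smooth in $\epsilon$, and it is $O(\epsilon^{R+1})$ by (5.1) and (5.5). Its derivatives of order at most $R$ thus vanish at $0$. Taylor's formula with integral remainder places it in $C\epsilon^{R+1}\mathcal B_{3R+1}$.

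For the first term, apply (3.1) with $Q=Q_{R,\epsilon}$. The polynomial part satisfies $|(\eta-\zeta^R_\epsilon)(h)|\le C\Delta_R(\theta)|h|$. Positivity and Lemma 2(a) give

$$|\eta(Q\varphi_1)|\le\|\varphi_1\|_\infty\,\eta(Q)\le C\Delta_R(\theta)\|\varphi_1\|_\infty .$$

Finally, $\zeta^R_\epsilon(Q\varphi_1)$ is a linear combination of the values $\varphi_1^{(l)}(y)$, with $l\le2R$ and $y\in S_R$. Each coefficient is $O(\epsilon^R)$: apply (5.5) and Lemma 2(a) to a polynomial that isolates it.

Hence $\eta-\zeta_\epsilon^R$ has norm at most $C\Delta_R(\theta)$ in the dual of $C^N(I)$, with $N=2k_R+3R$. This proves the inclusion. Weak-* compactness and dominated convergence give (5.4). □

**Proof of Proposition 4.**

**Step 1. Every element of the union is a score.** For $r=1$ this is Proposition 2(a). Let $2\le r\le R$ and let $T$ satisfy (4.3). By (3.2) and the closedness of $\mathcal C_k$, we may suppose that $\lambda>0$ and

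$$\rho=\rho'+\sum_{y\in E_r}\rho_y\delta_y,$$

where $\rho'$ has finite support, disjoint from $S_{r-1}$, with at most $k-k_r$ points. Put $t=\epsilon^r/\lambda$. Fix real numbers $c_{y,l}$, where $l<2m_y$ for $y\in S_{r-1}\setminus E_r$, and $l=0$ for $y\in E_r$.

For $y\in S_{r-1}\setminus E_r$, we seek a positive measure $\eta_{\epsilon,y}$ with $m_y$ atoms such that

$$(\eta_{\epsilon,y}-\zeta_{\epsilon,y})\big((z-y)^l\big)=t\,c_{y,l},\qquad l<2m_y.$$

Pass to the variable $(z-y)/\sqrt\tau$ and divide the measures by $w_y\epsilon^{j(y)}$. The prescribed moments tend to those of $\mathcal N$, by (5.2) and because

$$t\,\epsilon^{-j(y)}\tau^{-l/2}=O(\epsilon^{m_y-l/2})\to0.$$

The Gauss–Hermite rule, with positive weights at the $m_y$ zeros of $H_{m_y}$, has exactly these limiting moments. The map from weights and nodes to moments has an invertible Jacobian there, namely a confluent Vandermonde matrix up to non-zero factors.

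The inverse function theorem therefore provides $\eta_{\epsilon,y}$ for small $\epsilon$. It is carried by $\mathcal Z$, and after rescaling it tends to the Gauss–Hermite rule. In particular $\eta_{\epsilon,y}(Q_{r,\epsilon})=o(t)$. Moreover, the quantity

$$t^{-1}(\eta_{\epsilon,y}-\zeta_{\epsilon,y})\big((z-y)^l\big)\tag{5.6}$$

has a limit independent of the $c_{y,\cdot}$ for $l=2m_y$, and tends to $0$ for $l>2m_y$.

For $y\in E_r$, let $\eta_{\epsilon,y}$ put the mass $\zeta_{\epsilon,y}(1)+tc_{y,0}$ at the point

$$y+\frac{\epsilon\rho_y}{\lambda w_yQ_r'(y)}.$$

The sign of $Q_r'(y)$ places this point in $\mathcal Z$, and $\eta_{\epsilon,y}(Q_{r,\epsilon})/t\to\rho_y$. By (5.2) and (5.3), the quantity (5.6) has a limit independent of $c_{y,0}$ for $l=1,2$, and tends to $0$ for $l>2$.

The measure $\eta_\epsilon=t\rho'/Q_r+\sum_y\eta_{\epsilon,y}$ has at most $k$ atoms, and $Q_{r,\epsilon}\eta_\epsilon/t\to\rho$. For every polynomial $h$,

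$$(\eta_\epsilon-\zeta_\epsilon)(h)/t\to T_0(h)+\sum_{y,l}c_{y,l}\,h^{(l)}(y)/l!,\tag{5.7}$$

where $T_0$ is a finitely supported distribution that does not depend on the $c_{y,l}$.

Lemma 2(a) gives $Q_rT_0=\rho-\lambda D_r=Q_rT$. The distributions annihilated by $Q_r$ are exactly the sums in (5.7). We may therefore choose the $c_{y,l}$ so that the limit is $T$.

Since $T(1)=0$, the mass of $\eta_\epsilon$ is then $1+o(t)$, and normalizing it does not affect (5.7). By Lemma 3, the path $(e^{-\epsilon},\eta_\epsilon)$ has score $s(T)$.

**Step 2. Limits with $\sigma<1$.** Let $\theta_n=(e^{-\epsilon_n},\eta_n)\in\Theta_k$, with $\epsilon_n>0$, $\Delta_R(\theta_n)=O(t_n)$ and $t_n\to0$. Extract a subsequence along which (5.4) holds and

$$\epsilon_n^r/t_n\to\lambda_r\in[0,\infty],\qquad r=1,\dots,R.$$

We have $\lambda_R<\infty$. Whenever $\lambda_r<\infty$, Lemma 2(a) shows that the moments of the non-negative measures $Q_{r,\epsilon_n}\eta_n/t_n$ converge. These measures thus converge weakly on $\mathcal Z$, with limit

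$$\rho^{(r)}=Q_rT+\lambda_rD_r.$$

Take the least such $r$. Then $t_n=o(\epsilon_n^{r-1})$. By (5.4) and Lemma 2(b,c), Lemma 1 applies with $m=k_r$, $P_n=P_{r,\epsilon_n}$ and $c_n=c\,\epsilon_n^{r-1}$. So $e_r\rho^{(r)}$ has at most $k-k_r$ support points, and $T\in\mathcal K_r(k)$.

We claim that

$$\lambda^*(s(T))=\lambda_R.\tag{5.8}$$

This is clear if $\lambda_R=0$. If $\lambda_R>0$, the least index above is $R$, and (4.1) leaves two possibilities.

- If $S_R\not\subset\mathcal Z$, then $D_R$ has a non-zero atom outside $\mathcal Z$.
- If $S_R\subset\mathcal Z$, then $E_R=\emptyset$ and $k-k_R<|S_R|$. The positive measure $D_R$ has more atoms than $\rho^{(R)}$.

In both cases, for no $c>0$ is $\rho^{(R)}-cD_R$ a non-negative measure carried by $\mathcal Z$. This proves (5.8).

**Step 3. Assumption 3.** Let $\theta_n\to\theta_0$ in $\Theta_k\setminus\{\theta_0\}$. We may suppose that $\sigma_n<1$ for all $n$, or that $\sigma_n\ge1$ for all $n$.

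In the first case, apply Step 2 with $t_n=\Delta_R(\theta_n)$. If $T$ were zero, (5.4) and (5.8) would give $\Delta_R(\theta_n)=o(t_n)$, which is absurd. So $s(T)\ne0$.

In the second case, Proposition 2(b) gives a limit $s(T+U\mathcal L)$ with $U\ge0$, $T\in\mathcal K(k)$ and $(U,T)\ne0$. It is non-zero, because $Q_1T$ is non-negative and $Q_1\mathcal L$ is non-negative and non-zero.

Together with Step 1 and the inclusions in Lemma 3 and Proposition 2(b), this proves Assumption 3 and identifies $\mathcal C_k$. It also shows that, near $\theta_0$,

$$\Delta_R(\theta)\le C\|g_\theta\|_2\ \text{ if }\sigma<1,\qquad \Delta_1(\theta)\le C\|g_\theta\|_2\ \text{ if }\sigma\ge1.\tag{5.9}$$

**Step 4. The scale.** Let $g_{\theta_n}/t_n\to g$. Along the indices with $\sigma_n<1$, (4.4) follows from (5.8) and (5.9).

Along the indices with $\sigma_n\ge1$, (5.9) gives $\sigma_n-1=O(t_n)=o(t_n^{1/R})$. If there are infinitely many of them, then $g=s(T+U\mathcal L)$ with $U\ge0$ and $T\in\mathcal K(k)$. Since $Q_R/Q_1\ge0$ on $\mathcal Z$, we get $\lambda^*(g)=0$. So (4.4) holds.

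Continuity of $\lambda^*$ follows from (4.4) by a diagonal choice of paths. The paths of Proposition 2(a) show that $\lambda^*$ vanishes on $s(\mathcal K_1(k))$. Those of Step 1 with $r=R$ have $\lambda^*=\lambda>0$. □

**Proof of Proposition 5.** A variable $X$ with density $f$ is the sum of a Gaussian variable of variance $v/2$ and the independent shot noise $\sum_le^{-u_l}\xi_l$. We first find the right tail of $f$.

If there is no positive jump, the shot noise is non-positive. It also lies in a bounded interval with positive probability. Hence $-\log f(x)\sim x^2/v$ as $x\to+\infty$.

Otherwise let $\xi=\max J>0$. Every exponential tilt of $f$ has a Gaussian convolution factor of variance $v/2$, so for $t\ge0$,

$$f(x)\le Ce^{-tx}\,\mathbb Ee^{tX}\le\exp\big(-tx+C(1+t^2+e^{\xi t})\big).$$

Taking $t=(\log x)/\xi$ gives $\log f(x)\le-(x/\xi)\log x+O(x)$.

Conversely, let $0<\xi'<\xi$. The number of terms $e^{-u_l}\xi_l$ exceeding $\xi'$ is Poisson with positive mean, and these terms are independent of the rest of $X$. Requiring $x/\xi'+O(1)$ of them gives

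$$\log\mathbb P(x\le X\le Cx)\ge-(x/\xi')\log x-O(x).$$

Self-decomposable laws are unimodal [15, Th. 53.1], so the same lower bound holds for $\log f(x)$. Thus $-\log f(x)\sim(x/\xi)\log x$. The left tail is treated in the same way.

Put $\alpha=9/10$. These equivalents give $f((x-z)/\sigma)\le Cp_0(x)^\alpha$ for $z\in I$ and $\sigma$ near $1$. Each derivative of a Gaussian density is bounded by a multiple of its $\alpha$-th power, so Jensen's inequality yields $|f^{(j)}|\le C_jf^\alpha$. Therefore

$$\|G_x\|^2_{C^N}\,p_0(x)\le C(1+|x|)^{2N}p_0(x)^{2\alpha^2-1},$$

which is integrable. Assumption 1 holds because $f$ is bounded and $p_0\log p_0$ is integrable. □
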